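\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\N}{{\mathbb N}_0}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\sect}[1]{\par\bigskip\noindent{\bf #1}\par\nopagebreak\medskip}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\centerline{\large\bf How many translated fractional moments determine a distribution?}
\vspace{0.8cm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} Lin and Hu (2018) showed that a distribution on the right half-line is determined by suitable sequences of translated moments $\E[(X+a)^s]$ of one fractional order. We ask how sparse such data can be when both the shift and the order vary and all moments are finite. If a family determines every such distribution and has $N(r)<\infty$ members of order at most $r$, then $N(r)-r/2$ is unbounded above. An example with the three shifts $0,a,2a$ shows that this excess may grow arbitrarily slowly. For two shifts the bound $r/2$ becomes $r$, and we find all determining families whose orders have a common fractional part. If one of the two shifts is zero, a M\"untz-type condition with exponent $1/3$ enters. For instance, $\E[X^{n+1/2}]$ and $\E[(X+1)^{n^3+1/2}]$, $n\ge0$, determine every distribution on the half-line with all moments finite, but with $n^4$ in place of $n^3$ they do not determine the lognormal distribution.
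\vspace{0.3cm}
\hrule

\sect{1. Introduction}

Translated moments of fractional order carry more information than moments of integer order. The latter fail to determine even the lognormal distribution (Heyde 1963), whereas the former determine any distribution for which they are finite. The aim of this paper is to find how far the set of translated moments can be thinned before this property is lost.

We begin with the known results, writing $X\sim F$ when $X$ has distribution $F$. If $s>0$ is not an even integer and $\E[|X|^s]<\infty$, then $F$ is determined by $\{\E[|X+a|^s]:a\in{\mathbb R}\}$ (Hall 1983; see also Rudin 1976 and Mattner 1992). For $X\ge0$ and non-integer $s$, Lin and Hu (2018, Theorems 7 and 8) reduced this set to
\begin{equation}\label{LH}
\{\E[X^s]\}\cup\{\E[(X+a_k)^s]\}_{k=1}^\infty\cup\{\E[(X+2a_k)^s]\}_{k=1}^\infty,
\end{equation}
where the $a_k$ are positive and distinct, $a_k\to\infty$ and $\sum1/a_k=\infty$. For $s<1$ they dispense with the last sequence and also allow certain convergent sequences of shifts. One may instead keep the shift equal to zero and let the orders accumulate at a finite positive point (Lin 1992). Okamura and Otobe (2023, Section 4) obtained characterizations of both kinds for complex shifts and orders. They mention, but do not pursue, the problem in which the two parameters vary together.

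Each of these characterizations by moments of positive order uses infinitely many moments of bounded order. Suppose that only a finite number $N(r)$ of moments of order at most $r$ are available, for each $r$. Without shifts this is the generalized Stieltjes problem, where uniqueness holds under growth conditions on the moments (Boas 1939b, Fuchs 1946) but fails in general. One shift is likewise never enough (Remark 1 below).

We show that two shifts are enough, with no growth condition, and we find the least possible size of $N(r)$. For any family that determines all distributions on the half-line with finite moments, $N(r)-r/2$ is unbounded above (Theorem 1). This is sharp, and a single triple of shifts $0,a,2a$ from (\ref{LH}) shows it (Theorem 2). For two shifts and orders with a common fractional part we give necessary and sufficient conditions (Theorems 3 and 4). Since the orders are unbounded, we must assume that all moments are finite, which (\ref{LH}) does not require.

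The results are stated in Section 2. Section 3 contains the lemmas and the sources of the methods used, Section 4 the proofs, and Section 5 some remarks.

\sect{2. Main results}

Let $\N=\{0,1,2,\ldots\}$, and let ${\cal P}$ be the class of distributions on ${\mathbb R}_+=[0,\infty)$ with finite moments of all positive orders. A {\it design} is a set $T$ of pairs $(a,s)$, with {\it shift} $a\ge0$ and {\it order} $s>0$, such that
$$N_T(r)=\#\{(a,s)\in T:s\le r\}<\infty\quad\hbox{for all }r>0.$$
We identify $T$ with the family of moments $\E[(X+a)^s]$, $(a,s)\in T$. It {\it determines} $F\in{\cal P}$ if no other member of ${\cal P}$ gives the same values to these moments, and it is {\it determining} if it determines every $F\in{\cal P}$.

Our lower bound allows arbitrary orders and infinitely many shifts.

\head{Theorem 1.} Let $T$ be a design. Put $\kappa=1$ if $T$ has at most two shifts, or if its distinct nonzero shifts are algebraically independent over ${\mathbb Q}$. Put $\kappa=1/2$ otherwise. If $N_T(r)-\kappa r$ is bounded above, then there are two different distributions in ${\cal P}$ that share all the moments in $T$ and all integer moments. In particular, every determining design satisfies
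\begin{equation}\label{half}
\sup_{r>0}\,(N_T(r)-r/2)=\infty.
\end{equation}

The next example shows that no rate can be added to (\ref{half}).

\head{Theorem 2.} Let $a>0$ and $\theta\in(0,1)$, and let $K$ be any infinite subset of $\N$. Then the design
$$\{\E[X^{n+\theta}]\}_{n\in K}\cup\{\E[(X+a)^{2n+\theta}]\}_{n=0}^\infty\cup\{\E[(X+2a)^{n+\theta}]\}_{n\in K}$$
is determining. Hence, for any function $\omega(r)\to\infty$, there is a determining design with three shifts and $N_T(r)\le r/2+\omega(r)$ for all large $r$.
\medskip

By Theorem 1, a determining design with $N_T(r)\sim r/2$ needs at least three shifts and an algebraic relation among the nonzero ones.

We turn to two shifts. For $0\le a<b$, $\theta\in(0,1)$ and $I,J\subset\N$, consider the design
\begin{equation}\label{two}
\{\E[(X+a)^{n+\theta}]\}_{n\in I}\cup\{\E[(X+b)^{n+\theta}]\}_{n\in J}.
\end{equation}
Write $I(n)=\#(I\cap[0,n])$, and define $J(n)$ in the same way.

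\head{Theorem 3.} Let $a>0$. Then the design (\ref{two}) is determining if and only if
\begin{equation}\label{excess}
\sup_{n\ge0}\,(I(n)+J(n)-n)=\infty.
\end{equation}

Thus for $I=\N$ any infinite set $J$ will do, however thin. This is no longer so when the first shift is zero.

\head{Theorem 4.} Let $a=0$. Then the design (\ref{two}) is determining if and only if (\ref{excess}) holds and
\begin{equation}\label{third}
\sum_{n\in J}(n+1)^{-1/3}=\infty.
\end{equation}

The necessity of (\ref{third}) comes from the following construction, which applies to familiar distributions. It gives an analogue of the Stieltjes classes of Stoyanov (2004).

\head{Theorem 5.} Let $a=0$ and $I=\N$, and suppose that the series in (\ref{third}) converges. Let $F\in{\cal P}$ have a density $f$ such that, for some $c>0$,
$$f(x)\ge c\exp(-x^{1/6}-x^{-1/6}),\quad x>0.$$
Then there is a measurable function $w$, with $|w|\le1$ and not almost everywhere zero, such that all the functions $(1+\varepsilon w)f$, $-1\le\varepsilon\le1$, are probability densities with the same moments (\ref{two}).
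\medskip

Every lognormal density meets this assumption. We record two direct consequences. For the first, note that (\ref{excess}) implies (\ref{third}) when $I=J$.

\head{Corollary 1.} For $0\le a<b$ and $I=J$, the design (\ref{two}) is determining if and only if $I(n)-n/2$ is unbounded above.

\head{Corollary 2.} Let $X\sim F\in{\cal P}$. Then $F$ is determined by
$$\{\E[X^{n+1/2}]\}_{n=0}^\infty\cup\{\E[(X+1)^{n^3+1/2}]\}_{n=0}^\infty,$$
even if $n$ runs only through the primes in the second sequence. If $n^3$ is replaced by $\lfloor n^\gamma\rfloor$ with $\gamma>3$, then no lognormal distribution is determined.

\sect{3. Lemmas}

We fix $\theta\in(0,1)$. The letters $C$ and $c$ denote positive constants that may change from line to line. For $F,G\in{\cal P}$ define
\begin{equation}\label{U}
U_n(t)=\int_{{\mathbb R}_+}\frac{(x+t)^{n+\theta}}{\Gamma(n+\theta+1)}\,d(F-G)(x),\quad n=-1,0,1,\ldots.
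\end{equation}
These functions are analytic in ${\mathbb C}\setminus(-\infty,0]$. For $n\ge0$, $U_n$ is continuous on ${\mathbb R}_+$ and $U_n'=U_{n-1}$. Also $|U_{-1}(t)|\le Ct^{\theta-1}$ for $t>0$.

\head{Lemma 1.} If some $U_n$ vanishes identically, then $F=G$.

\head{Proof.} By differentiation, $U_{-1}=0$. We have
\begin{equation}\label{gamma}
(x+t)^{\theta-1}=\frac1{\Gamma(1-\theta)}\int_0^\infty e^{-\lambda(x+t)}\lambda^{-\theta}\,d\lambda.
\end{equation}
So $U_{-1}$ is a nonzero multiple of the Laplace transform of $\lambda^{-\theta}\int e^{-\lambda x}\,d(F-G)(x)$. Apply the uniqueness theorem for Laplace transforms twice.
\medskip

The next lemma is known. It is the dual form of results on Birkhoff interpolation (Garc\'{\i}a-Marco and Koiran 2017, Proposition 2). Part (b) goes back to P\'olya (1931), and for (c) see Lorentz et al.\ (1983, Chapter 1). We include short proofs of these two parts in the form needed here.

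\head{Lemma 2.} Let $E\subset{\mathbb R}\times\N$ be finite and let $\nu(n)=\#\{(a,k)\in E:k\le n\}$. The polynomials $(x+a)^k$, $(a,k)\in E$, are linearly independent in each of the following cases:\\
(a) $\nu(n)\le(n+1)/2$ for all $n\ge0$;\\
(b) $\nu(n)\le n+1$ for all $n\ge0$, and at most two shifts occur;\\
(c) $\nu(n)\le n+1$ for all $n\ge0$, and the distinct nonzero shifts are algebraically independent.

\head{Proof.} (a) Theorem 1 of Garc\'{\i}a-Marco and Koiran (2017), which rests on Atkinson and Sharma (1969), gives independence whenever $\nu(0)\le1$ and $\nu(n)+\nu(n-1)\le n+1$ for all $n\ge1$.

(b) A dependence gives a polynomial $Q\ne0$, of degree $d$ say, that lies both in the span of $\{(x+a)^k\}_{k\in I}$ and in that of $\{(x+b)^k\}_{k\in J}$, where $I,J$ are the sets of exponents of the two shifts. Then $d\in I\cap J$. Moreover, $Q^{(k)}$ vanishes at $-a$ if $k\notin I$, and at $-b$ if $k\notin J$. Let $Z_k$ be the number of distinct zeros of $Q^{(k)}$ strictly between these two points. Rolle's Theorem gives $Z_{k+1}\ge Z_k+1-{\bf 1}_I(k)-{\bf 1}_J(k)$ for $k<d$. Hence $0=Z_d\ge d-(\nu(d)-2)$, contrary to the assumption.

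(c) We use induction on the number of nonzero shifts, the case of none being trivial. The condition on $\nu$ holds exactly when the pairs $(a,k)$ can be given distinct labels in $\N$, each label being at most the corresponding $k$. Fix such labels. Let $b$ be a nonzero shift, $J$ its set of exponents, and $E'$ the set of pairs with other shifts. Let $W$ be the span of the polynomials from $E'$, and $I$ the set of degrees of the nonzero members of $W$.

By induction, $\#I=\#E'$. Also by induction, the polynomials from $E'$ with labels greater than $n$ have independent $(n+1)$th derivatives. Their number is therefore at most $\#I-I(n)$. So $I(n)$ is at most the number of labels $\le n$ used by $E'$, and it follows that $I(n)+J(n)\le n+1$.

Choose a monic $Q_i\in W$ of each degree $i\in I$. As $y\to\infty$, we have $y^{-i}Q_i(yx)\to x^i$, while $y^{-k}(yx+y)^k=(x+1)^k$. By (b), our family is independent when $b$ is replaced by a large $y$. Thus some maximal minor of its coefficient matrix is a nonzero polynomial in $y$ over the field generated by the other shifts. It cannot vanish at $y=b$. The proof is complete.
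\medskip

Our first counterexamples are built by successive corrections, following the idea behind the theorems of Eidelheit (1936) and Boas (1939a).

\head{Lemma 3.} Let $V$ be the span of the polynomials and of the functions $(x+a)^s$, $(a,s)\in T$. Suppose that $V_m=\{v\in V:v(x)=O(x^m)\hbox{ as }x\to\infty\}$ is finite-dimensional for each $m\in\N$. Then there are $F\ne G$ in ${\cal P}$ with $\int v\,dF=\int v\,dG$ for all $v\in V$.

\head{Proof.} Choose a nonzero signed measure $\sigma_0$, with finite support in $[0,1]$, that annihilates $V_0$. Suppose that $\sigma_m$ has finite support and annihilates $V_m$. Consider the convex set of signed measures $\tau$ with finite support in $(1,\infty)$ and $\int x^m\,d|\tau|\le2^{-m}$. We claim that $\sigma_m+\tau$ annihilates $V_{m+1}$ for one of them. If not, separation in the finite-dimensional dual of $V_{m+1}$ gives a nonzero $v\in V_{m+1}$ with $\int v\,d\tau\le-\int v\,d\sigma_m$ for all these $\tau$. Taking point masses, we get
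$$2^{-m}x^{-m}|v(x)|\le-\int v\,d\sigma_m,\quad x>1.$$
Hence $v\in V_m$, so the right side is zero. Then $v=0$ by analyticity, a contradiction.

Let $\tau_m$ be the measure just found and put $\sigma_{m+1}=\sigma_m+\tau_m$. The measure $\sigma=\sigma_0+\sum\tau_m$ has finite absolute moments of all orders and annihilates $V$. It is nonzero because it equals $\sigma_0$ on $[0,1]$. Since $1\in V$, its positive and negative parts have equal mass. Normalizing them gives $F$ and $G$.
\medskip

The next lemma is the source of the exponent $1/3$. We extend a Laplace transform to an angle of opening $3\pi$. The extension is not analytic, but its $\bar\partial$-derivative is exponentially small (for this general method see Dyn'kin 1993).

\head{Lemma 4.} Let $g$ be analytic in $\{|\Im u|<2\}\setminus(-\infty,0]$ and bounded on $[1,\infty)$, and let
\begin{equation}\label{gb}
|g(re^{i\alpha})|\le C\,(r\cos(\alpha/2))^{\theta-1},\quad 0<r\le1,\ |\alpha|<\pi.
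\end{equation}
Suppose that $\Psi(z)=\int_0^\infty e^{-zu}g(u)\,du$ vanishes at distinct positive numbers $z_k\to\infty$ with $\sum z_k^{-1/3}=\infty$. Then $g=0$.

\head{Proof.} Firstly, we construct the extension. Write $\zeta=\rho e^{i\phi}$ with $|\phi|<\pi/2$, and $\xi=\Re\zeta$. Integrating along a segment, put
$$\Psi_1(\zeta)=\int_0^{\bar\zeta/\zeta}e^{-\zeta^3u}g(u)\,du.$$
The integral is analytic in $\zeta$ and in its upper limit, taken as independent variables. So $\Psi_1$ is smooth and $\bar\partial\Psi_1=\zeta^{-1}e^{-\rho^2\zeta}g(e^{-2i\phi})$. All estimates below are for $\xi\ge1$. There $\cos\phi\ge1/\rho$, and (\ref{gb}) gives
$$|\Psi_1|\le C\rho,\qquad|\bar\partial\Psi_1|\le Ce^{-\rho^2\xi}.$$
For $|\phi|\le\pi/9$, the difference $\Psi(\zeta^3)-\Psi_1(\zeta)$ is the integral of $e^{-\zeta^3u}g(u)$ along the unit circle from $e^{-2i\phi}$ to $1$ and then along $[1,\infty)$. On this path $\Re(\zeta^3u)\ge\rho^3|u|/2$, so the difference is $O(e^{-\rho^3/2})$. Take a smooth function $\chi$ equal to $1$ on $[-\pi/18,\pi/18]$ and supported in $(-\pi/9,\pi/9)$, and set
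$$H(\zeta)=\zeta^{-1}\bigl[\Psi_1(\zeta)+\chi(\phi)(\Psi(\zeta^3)-\Psi_1(\zeta))\bigr].$$
Then
\begin{equation}\label{H}
|H|\le C,\qquad|\bar\partial H|\le Ce^{-\rho^2\xi/2}.
\end{equation}
In the sector $\Sigma=\{|\phi|<\pi/18\}$, the function $H=\Psi(\zeta^3)/\zeta$ is analytic and vanishes at the points $\zeta_k=z_k^{1/3}$.

Secondly, we divide out some of the zeros. Let $A\ge1$ and $\delta=1/288$. By the assumption on $z_k$, there is a finite set ${\cal Z}$ of points $\zeta_k>2A$ with $\delta A^2/2\le\sum_{\cal Z}1/\zeta_k\le\delta A^2$. Put
$$B(\zeta)=\prod_{\cal Z}\frac{\zeta_k-\zeta}{\zeta_k+\zeta-2A}.$$
Then $|B|=1$ on the line $\xi=A$ and at infinity. If $\xi\ge A$ and $\zeta\notin\Sigma$, then $|\zeta-\zeta_k|\ge\zeta_k\sin(\pi/18)\ge\zeta_k/6$, and hence
$$\log\frac1{|B(\zeta)|}=\frac12\sum_{\cal Z}\log\biggl(1+\frac{4(\zeta_k-A)(\xi-A)}{|\zeta-\zeta_k|^2}\biggr)\le72\,\xi\sum_{\cal Z}\frac1{\zeta_k}\le\frac{\rho^2\xi}4.$$
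The quotient $H/B$ is smooth and bounded on $\xi\ge A$, and it is analytic there within $\Sigma$. By (\ref{H}), $|\bar\partial(H/B)|\le Ce^{-\rho^2/4}$. Here and in the rest of this step, $C$ does not depend on $A$ or ${\cal Z}$.

Let $H_1$ be the planar convolution of ${\bf 1}_{\{\xi>A\}}\bar\partial(H/B)$ with $1/(\pi\zeta)$. It is continuous, $|H_1|\le C$, and $H/B-H_1$ is analytic and bounded on $\xi>A$. The maximum principle for a half-plane gives $|H/B|\le C$. Therefore
$$|H(2A)|\le C\prod_{\cal Z}(1-2A/\zeta_k)\le Ce^{-\delta A^3}.$$
As $A\ge1$ is arbitrary, $\Psi(z)=O(e^{-\eta z})$ for $z\to+\infty$, where $\eta=\delta/9$.

Thirdly, consider $\int_0^\eta e^{z(\eta-u)}g(u)\,du$. This entire function of exponential type is bounded for $\Re z\le0$ and, by the last estimate, on the positive axis. The Phragm\'en--Lindel\"of Theorem in the two remaining quadrants shows that it is constant. It tends to zero as $z\to-\infty$. So $g=0$ on $(0,\eta)$, and hence everywhere. The proof is complete.
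\medskip

The remaining lemmas serve to prove Theorem 5. For real $p\ge0$, define the bounded function
$$R_p(x)=\int_0^1(1-t)^p(x+t)^{\theta-1}\,dt,\quad x\ge0.$$
For $n\in\N$, Taylor's formula reads
\begin{equation}\label{taylor}
(x+1)^{n+\theta}=\sum_{j=0}^n\binom{n+\theta}{j}x^{n-j+\theta}+\frac{\Gamma(n+\theta+1)}{n!\,\Gamma(\theta)}R_n(x).
\end{equation}

\head{Lemma 5.} Let $0\le p_0<\cdots<p_N$, and let $P$ be a real polynomial of degree less than $M$, where $M\ge1$. Let the real sequence $c_0,\ldots,c_N$, not all zero, have $S$ changes of sign. Then $x^\theta P(x)+\sum c_iR_{p_i}(x)$ has at most $M+S$ zeros in $(0,\infty)$, counted with multiplicity.

\head{Proof.} We use Euler's transformation in the form
$$x^{-\theta}R_p(x)=\gamma_p\int_0^1\frac{t^{-\theta}(1-t)^{p+\theta}}{x+t}\,dt,\qquad\gamma_p=\frac{\Gamma(p+1)}{\Gamma(1-\theta)\Gamma(p+\theta+1)}>0.$$
It is verified by expanding both sides in powers of $1/x$. After division by $x^\theta$, our function becomes $P(x)+\int_0^1\psi(t)(x+t)^{-1}dt$, where $\psi(t)=t^{-\theta}\sum c_i\gamma_{p_i}(1-t)^{p_i+\theta}$. Suppose that it has zeros $x_1,\ldots,x_l$ with $l>M$. Taking divided differences, we find
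$$\int_0^1\frac{\psi(t)\,dt}{(t+x_1)\cdots(t+x_j)}=0,\quad M<j\le l.$$
So $\psi(t)/\prod_{i\le l}(t+x_i)$ is orthogonal to the polynomials of degree less than $l-M$, and $\psi$ changes sign at least $l-M$ times. By Descartes' rule of signs for real exponents, $l-M\le S$.
\medskip

The following is an instance of the improvement theorem for Descartes systems due to Pinkus and Smith (Smith 1978; see also Borwein and Erd\'elyi 1995, Chapter 3).

\head{Lemma 6.} Let $F\in{\cal P}$ have a positive density on $(0,\infty)$, and fix $p_0\ge0$ and $M\ge1$. For $p_0<p_1<\cdots<p_N$, let $d(p_1,\ldots,p_N)$ be the distance in $L^1(F)$ from $R_{p_0}$ to the span of
\begin{equation}\label{list}
x^\theta,\ x^{1+\theta},\ \ldots,\ x^{M-1+\theta},\ R_{p_1},\ \ldots,\ R_{p_N}.
\end{equation}
If $p_0<q_1<\cdots<q_N$ and $q_i\le p_i$ for all $i$, then $d(q_1,\ldots,q_N)\le d(p_1,\ldots,p_N)$.

\head{Proof.} We may change the indices one at a time, starting with the first. So it suffices to replace one $p_i$ by some $q\in(p_{i-1},p_i)$. By Lemma 5, a nontrivial combination of the first $m+1$ functions in (\ref{list}) has at most $m$ positive zeros, counted with multiplicity.

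Let $v=x^\theta P+\sum_{j=0}^Nc_jR_{p_j}$, with $c_0=1$, have minimal norm. It has finitely many zeros, so minimality implies that $\operatorname{sgn}v$ is orthogonal to the functions (\ref{list}) with respect to $F$. Suppose that $v$ changes sign at only $m<M+N$ points. A nontrivial combination of the first $m+1$ functions that vanishes at these points changes sign there and nowhere else. This contradicts the orthogonality. Hence $v$ has $M+N$ distinct positive zeros.

Let $\tilde v$ be of the same form, with $q$ in place of $p_i$ and coefficient $1$ at $R_{p_0}$, and let it vanish at these $M+N$ points. It exists because the homogeneous interpolation problem has only the trivial solution. By Lemma 5, $\tilde v$ has no other positive zero, and $(-1)^jc_j>0$ for all $j$.

Take any other point $x>0$ and put $\tau=v(x)/\tilde v(x)$. Then $v-\tau\tilde v$ has $M+N+1$ zeros, so its $N+2$ coefficients at the indices $p_0,\ldots,p_{i-1},q,p_i,\ldots,p_N$ alternate strictly in sign. The coefficient at $p_i$ is $c_i$, of sign $(-1)^i$. The coefficient at $p_0$ is $1-\tau$ and stands $i+1$ places earlier, so it is negative. Thus $|\tilde v|\le|v|$ on $(0,\infty)$, which proves the lemma.
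\medskip

By Lemma 6, we need not make $\int R_p\varphi\,dx$ vanish at prescribed integers $p$. It is enough to produce zeros that come earlier.

\head{Lemma 7.} Let $n_1<n_2<\cdots$ be in $\N$, with $\sum(n_k+1)^{-1/3}<\infty$. There is a continuous real function $\varphi$ on $(0,\infty)$ such that:\\
(a) $|\varphi(x)|\le C\exp(-cx^{1/5}-cx^{-1/5})$;\\
(b) $\int_0^\infty x^{n+\theta}\varphi(x)\,dx=0$ for all $n\in\N$;\\
(c) the positive zeros of $\Phi(p)=\int_0^\infty R_p(x)\varphi(x)\,dx$ form a sequence $q_1<q_2<\cdots$, and $q_{k+1}\le n_k$ for all large $k$.

\head{Proof.} Put $z_{2k-1}=(n_k+1)/4$, $z_{2k}=(n_k+3/2)/4$ and $\zeta_j=z_j^{1/3}$. Then $z_{j+1}-z_j\ge1/8$ and $\sum1/\zeta_j<\infty$. Define
$$B(\zeta)=\prod_{j=1}^\infty\frac{\zeta_j-\zeta}{\zeta_j+2+\zeta},\qquad h(z)=B(z^{1/3})\exp(-z^{1/4}-z^{-1/4}),$$
with $z$ on the Riemann surface of the logarithm. The product is analytic and bounded by $1$ for $\Re\zeta>-1$. Cauchy's formula in the slit plane gives
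\begin{equation}\label{stieltjes}
h(z)=\int_0^\infty\frac{\ell(\lambda)}{\lambda+z}\,d\lambda\quad(z>0),\qquad\hbox{where }\ \ell(\lambda)=\frac{h(\lambda e^{-i\pi})-h(\lambda e^{i\pi})}{2\pi i}.
\end{equation}

Let $D=\{\lambda\ne0:\Re\lambda\ge-\frac12\min(|\lambda|,1)\}$. For $\lambda\in D$ and $z=\lambda e^{\pm i\pi}$, we have $|\arg z|\le5\pi/3$ and $\Re z^{1/3}\ge-1/2$. The latter is clear if $|\arg\lambda|\le\pi/2$. If $|\arg\lambda|=\pi/2+\beta$ with $\beta>0$, it follows from $\Re z^{1/3}\ge-|\lambda|^{1/3}\sin\beta$ and $\sin\beta\le\frac12\min(1,1/|\lambda|)$. Consequently $L(\lambda)=\Gamma(1-\theta)\lambda^\theta\ell(\lambda)$ is analytic on $D$, is real for $\lambda>0$, and satisfies
\begin{equation}\label{Lb}
|L(\lambda)|\le C\exp(-c|\lambda|^{1/4}-c|\lambda|^{-1/4}),\quad\lambda\in D.
\end{equation}
Define
$$\varphi(x)=\frac1{2\pi i}\int_{\gamma-i\infty}^{\gamma+i\infty}e^{\lambda x}L(\lambda)\,d\lambda.$$
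This is real and independent of $\gamma>0$. Letting $\gamma\to\infty$ shows that it vanishes for $x\le0$, and by Fourier inversion its Laplace transform is $L$.

(a) For $0<x\le1$, the choice $\gamma=1/x$ gives $|\varphi(x)|\le C\exp(-cx^{-1/4})$. For $x\ge1$, moving the contour to the boundary of $D$ gives
$$|\varphi(x)|\le Ce^{-x/2}+C\int_0^1\exp(-xr/2-cr^{-1/4})\,dr\le C\exp(-cx^{1/5}).$$

(b) By (\ref{Lb}), $L$ vanishes to infinite order at $0$, so all integer moments of $\varphi$ are zero, including that of order $0$. We use the identity
$$x^s=\frac1{\Gamma(-s)}\int_0^\infty\biggl(e^{-\lambda x}-\sum_{k=0}^n\frac{(-\lambda x)^k}{k!}\biggr)\frac{d\lambda}{\lambda^{s+1}},\quad n<s<n+1,$$
whose integrand has constant sign (Lin and Hu 2018, Theorem 5). By Fubini's Theorem, $\int x^{n+\theta}\varphi\,dx$ is a multiple of $\int_0^\infty\ell(\lambda)\lambda^{-n-1}d\lambda$. By (\ref{stieltjes}), $h$ is smooth on ${\mathbb R}_+$ and the last integral equals $(-1)^nh^{(n)}(0)/n!$. This is zero because $|h(z)|\le\exp(-z^{-1/4})$.

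(c) By (\ref{gamma}), the function $u(t)=\int_0^\infty(x+t)^{\theta-1}\varphi(x)\,dx$ equals $\int_0^\infty e^{-\lambda t}\ell(\lambda)\,d\lambda$. So $u$ is bounded, and its Laplace transform is $h$. The function $\Phi(p)=\int_0^1(1-t)^pu(t)\,dt$ is bounded for $p\ge0$ and extends analytically to $\Re p>-1$. For $z\ge1$,
$$\sum_{j=0}^\infty\Phi(j)\frac{z^j}{j!}=e^z\int_0^1e^{-zt}u(t)\,dt=e^zh(z)+O(1).$$
If $z\le n/3$, then $\sum_{j>n}z^j/j!\le2^{-n}e^{2z}\le1$. Thus, with $C$ independent of $n$,
\begin{equation}\label{poisson}
\biggl|\,\sum_{j=0}^n\Phi(j)\frac{z^j}{j!}-e^zh(z)\biggr|\le C,\quad1\le z\le n/3.
\end{equation}

At the midpoint $y_j=(z_j+z_{j+1})/2$, the sign of $h$ is $(-1)^j$. To estimate its size, let $\zeta=y_j^{1/3}\ge2$. At most $C\zeta$ factors of $B(\zeta)$ have $\zeta_i\le2\zeta$. Each of them has modulus at least $c\zeta^{-3}$, since $|z_i-y_j|\ge1/16$. Every other factor is at least $\exp(-4(\zeta+1)/\zeta_i)$. Hence $|B(\zeta)|\ge\exp(-C\zeta\log\zeta)$, and so $e^{y_j}|h(y_j)|\to\infty$.

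Now take $n=n_k\ge5$, so that $z_{2k}\le n/3$. The polynomial in (\ref{poisson}) alternates in sign at $y_{j_0},\ldots,y_{2k-1}$, where $j_0$ does not depend on $k$. By Descartes' rule, the sequence $\Phi(0),\ldots,\Phi(n_k)$ has at least $2k-1-j_0$ changes of sign. So $\Phi$ is not identically zero, and it has at least $k+1$ distinct zeros in $(0,n_k)$ when $k$ is large. By analyticity its zeros in ${\mathbb R}_+$ have no finite limit point. The proof is complete.

\sect{4. Proofs of main results}

\noindent{\bf Proof of Theorem 1.} We verify the assumption of Lemma 3. Pairs of integer order give polynomials and may be discarded. Suppose that $N_T(r)\le\kappa r+C$, and fix $m\in\N$. Choose an integer $q\ge\kappa m+C$ and delete $q$ pairs of lowest order from $T$ (all pairs, if there are fewer). The remaining design $T'$ satisfies
\begin{equation}\label{trim}
N_{T'}(r)\le\kappa\max(r-m,0).
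\end{equation}
Let $V'$ be the corresponding span, which has codimension at most $q$ in $V$. Any $v\in V'$ is the sum of a polynomial and finitely many functions
$$v_\theta(x)=\sum_{(a,n)\in E_\theta}c_{a,n}\frac{(x+a)^{m+n+\theta}}{\Gamma(m+n+\theta+1)},$$
with distinct $\theta\in(0,1)$ and finite sets $E_\theta\subset{\mathbb R}_+\times\N$. By (\ref{trim}), at most $\kappa(k+1)$ pairs in $E_\theta$ have $n\le k$.

For large $x$, expand $v_\theta$ in descending powers of $x$. For $j\ge0$, the coefficient of $x^{m+j+\theta}/\Gamma(m+j+\theta+1)$ is
$$\sum_{(a,n)\in E_\theta,\ n\ge j}c_{a,n}\frac{a^{n-j}}{(n-j)!}.$$
This is also the coefficient of $x^j/j!$ in the polynomial $\sum_{E_\theta}c_{a,n}(x+a)^n/n!$. If $v=O(x^m)$, all these coefficients vanish, since powers with different fractional parts cannot cancel. Lemma 2 then gives $c_{a,n}=0$ throughout, so $v$ is a polynomial of degree at most $m$. Therefore $\dim V_m\le q+m+1$, and Lemma 3 completes the proof.

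\head{Proof of Theorem 2.} Let $F,G\in{\cal P}$ share the given moments, and define $U_n$ by (\ref{U}). Put
$$W_n(t)=U_n(a+t)+(-1)^nU_n(a-t).$$
For $n\ge0$ we have $W_n'=W_{n-1}$ on $[0,a)$ and $W_n(0)=0$. The last equality is automatic for odd $n$ and is assumed for even $n$. Hence
$$\int_0^a(a-t)^nW_{-1}(t)\,dt=n!\,W_n(a)=0,\quad n\in K.$$
The function $W_{-1}$ is integrable on $(0,a)$ and analytic on $(-a,a)$. If it is not identically zero, it has no zero in some interval $(0,\varepsilon]$ with $\varepsilon<a$. The integral over this interval has modulus at least $c(a-\varepsilon/2)^n$, while the rest is $O((a-\varepsilon)^n)$. This is impossible for large $n\in K$. So $W_{-1}=0$ and $W_0=0$.

It follows that $U_0(z)$, analytic off $(-\infty,0]$, and $-U_0(2a-z)$, analytic off $[2a,\infty)$, agree on their common domain. Together they form an entire function bounded by $C(1+|z|^\theta)$, which must be constant. Thus $U_{-1}=0$, and $F=G$ by Lemma 1.

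Finally, $N_T(r)\le r/2+1+2\,\#(K\cap[0,r])$, and $K$ may be as thin as we please.

\head{Proof of Theorem 3.} For later use we allow $a=0$ until the last step. If (\ref{excess}) fails, then $N_T(r)-r$ is bounded above, and the design is not determining by Theorem 1.

Suppose that (\ref{excess}) holds and that $F,G\in{\cal P}$ share the moments (\ref{two}). Then $U_n(a)=0$ for $n\in I$ and $U_n(b)=0$ for $n\in J$. Let $Z_n\le\infty$ be the number of distinct zeros of $U_n$ in $(a,b)$. By Rolle's Theorem, $Z_{n-1}\ge Z_n+{\bf 1}_I(n)+{\bf 1}_J(n)-1$. Hence, for $n>m\ge0$,
$$Z_m\ge(I(n)+J(n)-n)-(I(m)+J(m)-m).$$
By (\ref{excess}),
\begin{equation}\label{inf}
U_m\hbox{ has infinitely many zeros in }(a,b)\hbox{ for every }m\ge0.
\end{equation}
When $a>0$, the function $U_0$ is analytic in a neighbourhood of $[a,b]$. So $U_0=0$, and $F=G$ by Lemma 1.

\head{Proof of Theorem 4.} The necessity of (\ref{excess}) was shown above. That of (\ref{third}) follows from Theorem 5, which is proved independently below.

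For sufficiency, we may take $b=1$ by scaling. Suppose that $F\ne G$ in ${\cal P}$ share the moments (\ref{two}). By Lemma 1 and analyticity, the zeros in (\ref{inf}) can accumulate only at $0$. By continuity, $U_m(0)=0$ for {\it every} $m\ge0$, whether or not $m\in I$. Taylor's formula and the substitution $t=1-e^{-u}$ now give
$$0=n!\,U_n(1)=\int_0^1(1-t)^nU_{-1}(t)\,dt=\int_0^\infty e^{-(n+1)u}g(u)\,du,\quad n\in J,$$
where $g(u)=U_{-1}(1-e^{-u})$.

In the strip $|\Im u|<2$, we have $1-e^{-u}\in(-\infty,0]$ only for $u\in(-\infty,0]$. So $g$ is analytic in the domain of Lemma 4, and it is clearly bounded on $[1,\infty)$. To check (\ref{gb}), let $u=re^{i\alpha}$ with $r\le1$, and put $y=\log(1+x)\ge0$. Since $z/(e^z-1)$ is bounded for $\Re z\ge-1$, $|\Im z|\le1$, we get
$$|x+1-e^{-u}|=|e^{-u}|\,|e^{y+u}-1|\ge c\,|y+u|\ge c\,r\cos(\alpha/2).$$
This gives (\ref{gb}). By (\ref{third}) and Lemma 4, $g=0$. Hence $U_{-1}=0$, which contradicts Lemma 1. The proof is complete.

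\head{Proof of Theorem 5.} Enlarging $J$ if necessary, let $J=\{n_1<n_2<\cdots\}$ be infinite, with the series still convergent. Take $\varphi$, $\Phi$ and $q_j$ from Lemma 7. We replace $X$ by $X/b$, so that the shift is $1$. By Lemma 7(a), the new density, again denoted by $f$, satisfies $|\varphi|\le Cf$. Thus $v\mapsto\int v\varphi\,dx$ is a bounded functional on $L^1(F)$.

Choose $m$ with $q_{k+1}\le n_k$ for all $k>m$. Take numbers
$$0<p_1<q_1<p_2<q_2<\cdots<p_{m+2}<q_{m+2},$$
and put $p_{k+2}=n_k$ for $k>m$. The sequence $p_j$ is increasing, and $q_j\le p_{j+1}$ for all $j\ge1$.

Fix $i\le m+2$. The functional vanishes on all $x^{n+\theta}$ and all $R_{q_j}$, but its value at $R_{p_i}$ is $\Phi(p_i)\ne0$. So $R_{p_i}$ is at a positive distance from the span of $\{x^{n+\theta}\}_{n\ge0}\cup\{R_{q_j}\}_{j\ge i}$. By Lemma 6, applied for all $M$ and $N$, it is at least as far from the span of $\{x^{n+\theta}\}_{n\ge0}\cup\{R_{p_j}\}_{j>i}$.

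Consequently $R_{p_1},\ldots,R_{p_{m+2}}$ are linearly independent modulo the closed span of
$$\{x^{n+\theta}\}_{n\ge0}\cup\{R_{n_k}\}_{k>m}.$$
Adjoining the $m+1$ functions $1,R_{n_1},\ldots,R_{n_m}$ to this closed span therefore leaves a proper closed subspace of $L^1(F)$. By (\ref{taylor}), it contains $(x+1)^{n+\theta}$ for every $n\in J$. The Hahn--Banach Theorem gives a real $w\in L^\infty(F)$ of norm one that annihilates this subspace. This $w$ has the required properties. The proof is complete.

\sect{5. Remarks}

\noindent{\bf Remark 1.} The proof of Theorem 1 uses (\ref{trim}) only to make the orders exceed $m$ and to obtain linear independence within each fractional part. Independence is automatic if there is only one shift, or if no two pairs have orders that differ by an integer. In these cases it suffices to delete the pairs of order at most $m$. Such a design is never determining, however fast $N_T(r)$ grows. So two is the least possible number of shifts, and no condition on the size of $N_T$ alone is sufficient.

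\head{Remark 2.} Theorem 3 extends to designs with two positive shifts whose orders have finitely many fractional parts. Such a design is determining if and only if (\ref{excess}) holds for the orders with some one nonzero fractional part. For necessity, make the deletion in the proof of Theorem 1 separately for each fractional part. We have not obtained the corresponding extension of Theorem 4, nor a necessary and sufficient condition for three or more shifts.

\head{Remark 3.} The exponent $1/3$ can be read off from Lemma 7. Three Laplace transforms, together with one multiplication by a power, lead from $\varphi$ to $L$, $u$ and $h$. Each widens the angle of analyticity by $\pi$. In an angle of opening $k\pi$, the Blaschke condition for positive zeros $z_j\to\infty$ is $\sum z_j^{-1/k}<\infty$. The series $\sum1/a_k$ of Lin and Hu corresponds to $k=1$, and (\ref{third}) to $k=3$.

\vspace{0.5cm}\centerline{\bf References}

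\begin{description}
\item Atkinson, K. and Sharma, A. (1969). A partial characterization of poised Hermite--Birkhoff interpolation problems. {\it SIAM J. Numer. Anal.}, {\bf 6}, 230--235.

\item Boas, R.\,P. (1939a). The Stieltjes moment problem for functions of bounded variation. {\it Bull. Amer. Math. Soc.}, {\bf 45}, 399--404.

\item Boas, R.\,P. (1939b). On a generalization of the Stieltjes moment problem. {\it Trans. Amer. Math. Soc.}, {\bf 46}, 142--150.

\item Borwein, P. and Erd\'elyi, T. (1995). {\it Polynomials and Polynomial Inequalities}. Springer, New York.

\item Dyn'kin, E.\,M. (1993). The pseudoanalytic extension. {\it J. Anal. Math.}, {\bf 60}, 45--70.

\item Eidelheit, M. (1936). Zur Theorie der Systeme linearer Gleichungen. {\it Studia Math.}, {\bf 6}, 139--148.

\item Fuchs, W.\,H.\,J. (1946). On a generalization of the Stieltjes moment problem. {\it Bull. Amer. Math. Soc.}, {\bf 52}, 1057--1059.

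\item Garc\'{\i}a-Marco, I. and Koiran, P. (2017). Lower bounds by Birkhoff interpolation. {\it J. Complexity}, {\bf 39}, 38--50. Numbering as in arXiv:1507.02015.

\item Hall, P. (1983). A distribution is completely determined by its translated moments. {\it Z. Wahrsch. Verw. Gebiete}, {\bf 62}, 355--359.

\item Heyde, C.\,C. (1963). On a property of the lognormal distribution. {\it J. Roy. Statist. Soc. Ser.\,B}, {\bf 25}, 392--393.

\item Lin, G.\,D. (1992). Characterizations of distributions via moments. {\it Sankhy\=a Ser.\,A}, {\bf 54}, 128--132.

\item Lin, G.\,D. and Hu, C.-Y. (2018). Absolute moments in terms of characteristic functions. arXiv:1809.07460.

\item Lorentz, G.\,G., Jetter, K. and Riemenschneider, S.\,D. (1983). {\it Birkhoff Interpolation}. Addison-Wesley, Reading, MA.

\item Mattner, L. (1992). Completeness of location families, translated moments, and uniqueness of charges. {\it Probab. Theory Related Fields}, {\bf 92}, 137--149.

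\item Okamura, K. and Otobe, Y. (2023). Power means of random variables and characterizations of distributions via fractional calculus. arXiv:2312.02698.

\item P\'olya, G. (1931). Bemerkung zur Interpolation und zur N\"aherungstheorie der Balkenbiegung. {\it Z. Angew. Math. Mech.}, {\bf 11}, 445--449.

\item Rudin, W. (1976). $L^p$-isometries and equimeasurability. {\it Indiana Univ. Math. J.}, {\bf 25}, 215--228.

\item Smith, P.\,W. (1978). An improvement theorem for Descartes systems. {\it Proc. Amer. Math. Soc.}, {\bf 70}, 26--30.

\item Stoyanov, J. (2004). Stieltjes classes for moment-indeterminate probability distributions. {\it J. Appl. Probab.}, {\bf 41A}, 281--294.
\end{description}

\end{document}
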